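# A Short Proof of the Equivalence Theorem for Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the theorem of Spirtes and Verma (1992) that says when two causal structures cannot be told apart by the conditional independence relations among their observed variables.

A causal structure is represented by a finite directed acyclic graph (DAG). Under the Markov and Faithfulness Conditions, the conditional independence relations of a distribution are exactly the d-separation relations of the graph (Pearl 1988). Two DAGs whose vertex sets include a set **O** of observed variables are therefore **faithful entailment equivalent over O**, or simply **equivalent over O**, when they have the same d-separation relations among members of **O**. If every variable is observed, this amounts to having the same adjacencies and unshielded colliders (Verma and Pearl 1990).

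To allow for latent variables, Spirtes and Verma construct from each DAG a partially oriented inducing path graph, or POIPG. Their theorem is that two DAGs are equivalent over **O** exactly when the constructed POIPGs are equal. This decides equivalence in time O(m⁸ + n⁵) for graphs with at most n vertices, m of them observed. Each POIPG must be built from separating sets valid for its own graph, a condition discussed in Section 3. We prove the theorem for all DAGs and all valid choices of separating sets.

The original proof follows a minimal d-connecting path into the POIPG, and meets two difficulties. First, orienting one vertex of the path may require orienting others, so these dependencies must be shown to have no cycles, and each vertex is assigned an order (their Lemmas 7–12). Second, the directed paths from colliders to the conditioning set must be recovered (their Lemma 13).

Later work uses maximal ancestral graphs. Their equivalence is characterized by discriminating paths (Spirtes and Richardson 1997), by minimal collider paths (Zhao, Zheng, and Liu 2005, generalized by Meek and Sadeghi 2026), and by colliders with order (Ali, Richardson, and Spirtes 2009). Hu and Evans (2020) derive a further criterion from the first of these. Claassen and Bucur (2022) and Wienöbst, Bannach, and Liśkiewicz (2022) give fast tests, on which we claim no improvement. The pairwise Markov theorem of Sadeghi and Lauritzen (2014) also yields a polynomial test, using particular separating sets, but does not concern the POIPG.

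Our strategy avoids both difficulties. Each unoriented vertex of a shortest collider path waits on an unoriented vertex to its left or to its right. Two consecutive unoriented vertices must then wait on each other, which is impossible (Lemma 4). No order is needed. Once collider paths are known, we delete an observed vertex with no other observed descendant in one DAG. This creates no new adjacency for *either* DAG, and induction finishes the proof (Lemma 6). No directed path to the conditioning set is recovered. The only graphical result imported for the equivalence theorem is the moralization criterion for d-separation.

Several ingredients are known, and are proved again here. Lemma 1 is a form of the marginalization theorem of Richardson and Spirtes (2002). Lemma 2 goes back to Spirtes, Glymour, and Scheines (1993). Lemma 3 is essentially Lemma 11 of Spirtes and Verma, and the contradiction that ends Lemma 4 uses the idea of their Lemma 7. The statement of Lemma 6 is in substance the sufficiency half of the criterion of Zhao, Zheng, and Liu, whose paper we know through later accounts. Deleting vertices without creating adjacencies is used for structure learning by Akbari et al. (2021). The simplification lies in the choice of two consecutive vertices in Lemma 4 and in the induction in Lemma 6.

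## 2 Preliminary Definitions

Sets of vertices are in boldface. Ancestry always refers to the DAG G, and every vertex is its own ancestor. An(**S**) is the set of ancestors of members of **S**. We write An(A,B,**Z**) for An({A,B} ∪ **Z**).

A **walk** is a sequence of vertices in which consecutive vertices are adjacent. A **path** is a walk without repetitions. An interior occurrence of a vertex is a **collider** if both of its edges on the walk have arrowheads at it, and a **non-collider** otherwise. A **collider walk** has no non-colliders. A walk is **Z-open** if none of its non-colliders is in **Z**, and it is **inside T** if all its vertices are in **T**. A **chord** of a path is an edge joining two of its non-consecutive vertices.

**Theorem 1** (Lauritzen, Dawid, Larsen, and Leimer 1990)**:** In a DAG G, distinct vertices A and B not in **Z** are d-connected given **Z** if and only if there is a **Z**-open walk between them inside An(A,B,**Z**).

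The usual statement asks for a path avoiding **Z** in the moral graph of An(A,B,**Z**), in which vertices are joined if they are adjacent or have a common child in that set. Deleting colliders, or inserting common children, translates between the two statements.

An **inducing walk over O** is an **O**-open walk in G whose endpoints X and Y are in **O** and which is inside An(X,Y). We allow X = Y. The **maximal ancestral graph** M = M(G,**O**) has vertex set **O**, and

(i) distinct X and Y are adjacent if and only if an inducing walk over **O** joins them;

(ii) their edge has a tail at Y if Y is an ancestor of X, and an arrowhead at Y otherwise.

Because G is acyclic, every edge of M is directed (→) or bidirected (↔). X is a **parent** of Y if X → Y.

By Theorem 1, vertices adjacent in M are not d-separated by any subset of **O**. Non-adjacent vertices A and B are d-separated by

**S**(A,B) = (An(A,B) ∩ **O**) ∖ {A,B}.

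Otherwise Theorem 1 would give an **S**(A,B)-open walk inside An(A,B), and a shortest portion of it joining A and B would be inducing. So the adjacent pairs are exactly those that cannot be d-separated, as in the inducing path graph of Spirtes and Verma.

A **separator table** for G assigns a set **Sepset**[A,B] ⊆ **O** ∖ {A,B} to each unordered pair that is non-adjacent in M, and to no other pair. The set must d-separate A and B in G.

A path ⟨A, Q₁, …, Qₖ, V, B⟩, with k ≥ 0, is **semi-inducing for V** if A and B are not adjacent and each Qⱼ is both a collider on the path and a parent of B. For k ≥ 1 these are now usually called discriminating paths.

## 3 The Faithful Entailment Equivalence Algorithm

The input is two DAGs G₁ and G₂ and a set **O** of vertices common to both.

A) Find a separator table for each graph.

B) Apply the POIPG Algorithm to each graph with its table, obtaining π₁ and π₂.

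C) Return TRUE if and only if π₁ = π₂.

The 1992 text passes the table for G₁ to both calls. Its POIPG Algorithm requires a table valid for the input graph, but this is not checked for G₂. The requirement matters: with **Sepset**[A,C] = {B}, the inequivalent graphs A → B → C and A → B ← C receive the same output. One can compute two tables, as above, or return FALSE when the first table is not a table for G₂. Theorem 2 covers both versions.

Let each graph have at most n vertices and e edges, and let m = |**O**|.

### 3.1 The Find Sepset Algorithm

For each pair A, B in **O**, test whether **S**(A,B) d-separates them, and if so enter it in the table. A d-separation test takes time O(n + e) (Geiger, Verma, and Pearl 1990), so this step is O(m²(n + e)). Any other separator table would serve equally well.

### 3.2 The POIPG Algorithm

Begin with the graph π on **O** in which two vertices are adjacent exactly when they have no entry in the table. Initially every end of an edge bears a circle, meaning that it is undetermined. The rules replace circles by arrowheads or tails. They also **underline** triples, to record that the middle vertex is a non-collider. A triple is identified with its reversal. In π, "collider", "parent", and "directed" refer only to marks already placed.

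Apply the following rules until nothing changes.

1) Suppose ⟨A, Q₁, …, Qₖ, V, B⟩ is semi-inducing for V in π, and P is the predecessor of V on it. If V is in **Sepset**[A,B], underline ⟨P,V,B⟩. Otherwise make V a collider on ⟨P,V,B⟩.

2) If ⟨P,V,R⟩ is underlined and the edge between P and V has an arrowhead at V, orient V → R.

3) If A and B are adjacent and π has a directed path from A to B, put an arrowhead at B on their edge.

4) If B is a collider on ⟨A,B,C⟩ in π, D is another neighbor of B, and {D} d-separates A and C in G, put an arrowhead at B on the edge between B and D.

Rule 1 combines step B (k = 0) and step C3 (k ≥ 1) of Spirtes and Verma. Rules 2, 3, and 4 are their steps C4, C1, and C2. They erase an underline once Rule 2 has used it. This affects no edge mark, so by Theorem 2(iii) it makes no difference.

The tests for Rule 4 can be done in advance in time O(m³(n + e)). There are O(m³) marks and underlines to place. For a given ⟨P,V,B⟩, the possible vertices A in Rule 1 are found in time O(m²), by searching from P along bidirected edges through the parents of B other than V. Thus a pass over Rule 1 is O(m⁵), and a pass over the other rules is O(m⁴). The loop is O(m⁸).

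## Appendix: The Correctness and Complexity of the Algorithm

In Lemmas 1–4, G is a DAG, M = M(G,**O**), and π is the output of the POIPG Algorithm with any separator table for G.

**Lemma 1:** Let **S** and **Z** be subsets of **O**, and let A and B be distinct members of **O**. There is a **Z**-open walk between A and B inside An(**S**) in G if and only if there is one in M.

Proof. Given such a walk in M, replace each edge by an inducing walk. The result is inside An(**S**). It is **Z**-open provided that an arrowhead at Y, on an edge between X and Y, survives the replacement. If the inducing walk began with an edge out of Y, following its arrows would lead to X or to a collider. That collider is an ancestor of X or Y, and by acyclicity not of Y. In either case Y would be an ancestor of X, contrary to the arrowhead.

Conversely, take such a walk in G. Each collider L not in **O** has a directed path to **S**. Let X be the first observed vertex on that path, and replace L by the detour L → ⋯ → X ← ⋯ ← L. The walk remains **Z**-open and inside An(**S**), and now all its colliders are observed. Cutting it at every observed vertex gives pieces without colliders. Every vertex of such a piece is an ancestor of one of its endpoints, so the pieces are inducing walks.

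Now cut this walk into as few inducing walks as possible, at vertices A = X₀, X₁, …, Xᵣ = B. An interior Xᵢ in **Z** is a collider on the walk. It is not an ancestor of Xᵢ₋₁ or Xᵢ₊₁, since otherwise the two pieces meeting there would form a single inducing walk. So it differs from both, and is a collider between them in M. After suppressing immediate repetitions, X₀, …, Xᵣ is the required walk. Q.E.D.

**Lemma 2:** Every arrowhead and tail in π is present in M, and every underlined triple is a non-collider in M. Moreover, π does not depend on the separator table or on the order in which rules are applied.

Proof. We use induction on the applications of the rules. By Theorem 1 and Lemma 1, if **S** ⊆ **O** d-separates A and B, then M has no **S**-open walk between them inside An(A,B,**S**).

In Rule 1, the path is semi-inducing in M by induction, so all its vertices other than V are in An(A,B). Put **S** = **Sepset**[A,B]. If V is a non-collider in M, it is an ancestor of a neighbor on the path, and the whole path is inside An(A,B). The path cannot then be **S**-open, so V is in **S**. If V is a collider in M, the path is **S**-open. It cannot then be inside An(A,B,**S**), so V is not in **S**. Thus Rule 1 records the status of V in M, whatever the table.

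Rules 2 and 3 are correct by the definition of the marks of M. In Rule 4, ⟨A,B,C⟩ is {D}-open, so B is not in An(A,C,D), and the arrowhead is correct.

Finally, no arrowhead or tail is ever changed and no premise mentions a circle. An applicable rule therefore stays applicable, so the order is immaterial. Q.E.D.

An interior vertex of a path is **settled** on it if, in π, it is a collider on the path or its triple on the path is underlined. By Lemma 2, a settled vertex has the same status in π as in M.

**Lemma 3:** If ⟨A, Q₁, …, Qₖ, V, B⟩ is semi-inducing for V in M and Q₁, …, Qₖ are settled on it, then so is V.

Proof. Each Qⱼ is a collider on the path in π. Suppose Q₁, …, Qⱼ₋₁ are parents of B in π. Then Rule 1 applies to ⟨A, Q₁, …, Qⱼ, B⟩. It underlines the last triple, because Qⱼ → B in M, and Rule 2 gives Qⱼ → B in π. By induction the whole path is semi-inducing in π, and Rule 1 settles V. Q.E.D.

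A path in M is **tight** if each of its chords is a directed edge whose tail is a collider on the path.

**Lemma 4:** Every interior vertex of a tight path is settled on it.

Proof. Let the path be ⟨V₀, …, Vᵣ⟩. If Vᵢ is unsettled, then by Rule 1 its two neighbors are joined by a chord. Call an unsettled Vᵢ *forward* if Vᵢ₋₁ → Vᵢ₊₁ in M, and *backward* if Vᵢ₋₁ ← Vᵢ₊₁. We first show the following.

(∗) If Vᵢ is forward, then some unsettled vertex precedes it. If Vⱼ is the nearest one, then in M the vertices Vⱼ, …, Vᵢ₋₁ are colliders on the path and parents of Vᵢ₊₁.

Take the largest s < i such that Vₛ is not a parent of Vᵢ₊₁. It exists because V₀ is not the tail of a chord, and s ≤ i − 2 because Vᵢ is forward. The vertices Vₛ₊₁, …, Vᵢ₋₁ are tails of chords into Vᵢ₊₁, so they are colliders. In particular Vₛ₊₁ is not an ancestor of Vₛ, which rules out Vᵢ₊₁ → Vₛ. Since all chords are directed, Vₛ and Vᵢ₊₁ are not adjacent. Hence ⟨Vₛ, …, Vᵢ₊₁⟩ is semi-inducing for Vᵢ. By Lemma 3 one of Vₛ₊₁, …, Vᵢ₋₁ is unsettled, which proves (∗).

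Suppose now that some vertex is unsettled. Reversing the path if necessary, we may assume that some vertex is forward. Let Vᵢ be the first forward vertex, and Vⱼ the nearest unsettled vertex before it. Then Vⱼ is backward, and Vᵢ is the nearest unsettled vertex after Vⱼ. By (∗) and its mirror image,

- Vⱼ, …, Vᵢ₋₁ are colliders and parents of Vᵢ₊₁;
- Vⱼ₊₁, …, Vᵢ are colliders and parents of Vⱼ₋₁.

So ⟨Vⱼ₋₁, …, Vᵢ₊₁⟩ is **O**-open and inside An(Vⱼ₋₁,Vᵢ₊₁). By Lemma 1 its endpoints are joined by a chord. If Vⱼ₋₁ → Vᵢ₊₁, the collider Vᵢ is an ancestor of its neighbor Vᵢ₊₁. If Vⱼ₋₁ ← Vᵢ₊₁, the collider Vⱼ is an ancestor of its neighbor Vⱼ₋₁. Both are impossible. Q.E.D.

For two DAGs G₁ and G₂, write Mᵢ = M(Gᵢ,**O**), write Anᵢ for ancestors in Gᵢ, and let πᵢ be the output for Gᵢ. Say that M₁ and M₂ **match** if, for all subsets **T** and **Z** of **O** and all distinct A and B in **O**, a **Z**-open walk between A and B inside **T** exists in both graphs or in neither.

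**Lemma 5:** If π₁ and π₂ have the same adjacencies and arrowheads, then M₁ and M₂ match.

Proof. Take a **Z**-open walk between A and B inside **T** in M₁. Cut it at its non-colliders into collider walks, and discard those whose endpoints coincide. Replace each remaining piece by a shortest collider walk in M₁ inside **T** with the same endpoints.

Each new piece is a path, since a repetition could be cut out. It is tight, since a chord with no tail at an interior vertex would shorten it. By Lemmas 4 and 2 it is a collider path in π₁, hence in π₂, and hence in M₂. The pieces together form a walk in M₂ inside **T** whose non-colliders are among the cut points, and these are not in **Z**. The converse is symmetric. Q.E.D.

**Lemma 6:** If M₁ and M₂ match, then G₁ and G₂ are equivalent over **O**.

Proof. We use induction on |**O**|. Let A and B be d-connected given **Z** in G₂, where A, B, and the members of **Z** are observed. By symmetry it suffices to show that they are d-connected given **Z** in G₁.

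Suppose first that **O** ⊆ An₁(A,B,**Z**). By Theorem 1 and Lemma 1, M₂ has a **Z**-open walk between A and B. So M₁ has one too, and it is necessarily inside An₁(A,B,**Z**). Lemma 1 and Theorem 1 give the conclusion.

Otherwise, let C be the last member of **O** ∖ An₁(A,B,**Z**) in a topological order of G₁, and put **O′** = **O** ∖ {C}. In G₁, C is an ancestor of no other member of **O**. Every edge of M₁ at C therefore has an arrowhead at C, so every **O′**-open walk in M₁ is **O**-open. Since the graphs match, both have the following property: two distinct vertices joined by an **O′**-open walk inside a set **T** are joined by an **O**-open walk inside **T**.

For distinct X and Y in **O′**, apply this in Mᵢ with **T** = Anᵢ(X,Y) ∩ **O**. By Lemma 1, if Gᵢ has an inducing walk between X and Y over **O′**, then it has one over **O**. The converse is immediate, and marks depend only on ancestry in Gᵢ. Hence, for both i, M(Gᵢ,**O′**) is Mᵢ with C deleted.

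These smaller graphs match, as we see by taking **T** ⊆ **O′**. By induction G₁ and G₂ are equivalent over **O′**, which includes A, B, and **Z**. Q.E.D.

**Theorem 2:** Let G₁ and G₂ be DAGs whose vertex sets include **O**. Let πᵢ be the output of the POIPG Algorithm for Gᵢ with any separator table for Gᵢ. The following are equivalent:

(i) G₁ and G₂ are faithful entailment equivalent over **O**;

(ii) π₁ = π₂;

(iii) π₁ and π₂ have the same adjacencies and arrowheads.

In particular, the algorithm of Section 3 is correct.

Proof. If (i) holds, the table for G₂ is also a table for G₁, and the tests in Rule 4 have the same answers in both graphs. So π₂ is an output for G₁, and (ii) follows from Lemma 2. Clearly (ii) implies (iii). By Lemmas 5 and 6, (iii) implies (i). Q.E.D.

**Theorem 3:** For DAGs with at most n vertices, m of them observed, the algorithm of Section 3 runs in time O(m⁸ + n⁵).

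Proof. By Sections 3.1 and 3.2 the time is O(m⁸ + m³(n + e)), and m ≤ n and e ≤ n². Q.E.D.

This completes the proof of the main result. Spirtes and Verma reach it through a theorem on reading d-connection from π. We have not needed that theorem, but it too can be obtained from Lemma 4. The proof below adapts their Lemma 13 and the analysis of chords in Ali, Richardson, and Spirtes (2009).

A path between A and B in π **definitely d-connects** them given **Z** if every interior vertex is of one of two kinds:

- a collider from which π has a directed path, possibly of length zero, to **Z**;
- a vertex not in **Z** whose triple is underlined or which has a tail on the path.

**Theorem 4:** Let π be the output for a DAG G with any separator table for G. Distinct A and B in **O** are d-connected in G given **Z** ⊆ **O** ∖ {A,B} if and only if some path in π definitely d-connects them given **Z**.

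Proof. Call a walk between A and B in M *active* if it is **Z**-open and its colliders are in An(**Z**). An active walk is inside An(A,B,**Z**), because every non-collider is an ancestor of a collider or an endpoint. A definitely d-connecting path is active by Lemma 2. The "if" direction now follows from Lemma 1 and Theorem 1.

For the converse, note that a directed path in G between observed vertices, cut at its observed vertices, gives a directed path in M. Take a **Z**-open walk between A and B in M, inside An(A,B,**Z**), with the fewest colliders. It is active: a collider outside An(**Z**) would have a directed path to A or B avoiding **Z**, and rerouting along that path would remove a collider. Among the shortest active walks, choose U = ⟨V₀, …, Vᵣ⟩ to maximize the sum of the positions of its vertices in a topological order of G.

*U is a tight path.* Suppose we shorten U between Vᵢ and Vⱼ, where i < j, by using a chord or because Vᵢ = Vⱼ. If Vᵢ is a collider on the shorter walk, then it is in An(**Z**). Otherwise U would be directed from Vᵢ all the way to B, contradicting the chord's arrowhead or acyclicity. The same holds for Vⱼ. The shorter walk is not active, so a collider of U in **Z** must have become a non-collider. This cannot happen when Vᵢ = Vⱼ, and for a chord it means that the chord has its tail at that collider. So U is a tight path, and by Lemma 4 all its interior vertices are settled.

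*Every collider of U has a directed path to **Z** in π.* Let Vᵢ be a collider not in **Z**, and take a shortest directed path Vᵢ → D → ⋯ to **Z** in M. It has no chords, so Rules 1 and 2 orient all of it once Vᵢ → D is in π.

Let Vₛ and Vₜ be the nearest vertices before and after Vᵢ that are not both colliders on U and parents of D. Since Vₛ₊₁ is a parent of D and not an ancestor of Vₛ, D is not an ancestor of Vₛ. In particular D ≠ Vₛ. If Vₛ is not adjacent to D, then ⟨Vₛ, …, Vᵢ, D⟩ is semi-inducing for Vᵢ, and Lemma 3 and Rule 2 give Vᵢ → D in π. The same applies to Vₜ.

Suppose then that both are adjacent to D, and replace the vertices strictly between them by D. On the new walk D is a collider in An(**Z**). If Vₛ is interior, it keeps its status. For if Vₛ → D, it is a non-collider on both walks. Otherwise it is an ancestor of neither D nor Vₛ₊₁, and has an arrowhead on both the old edge and the new. The same holds for Vₜ. The new walk is thus active. Either it is shorter than U, or it replaces Vᵢ by the later vertex D. This contradicts the choice of U. Q.E.D.
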